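# False convergence and worst-case complexity of the Perry–Shanno and L-BFGS methods with backtracking

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Perry–Shanno memoryless quasi-Newton method, and more generally the scaled L-BFGS method with any fixed memory, when the step is found by monotone or nonmonotone Armijo backtracking with no curvature test. For every choice of the parameters we construct a $C^\infty$ strictly convex function of three variables, with Lipschitz gradient and bounded level sets, on which the iterates converge to a nonstationary point. For strongly convex functions of five variables with large condition number $\kappa$, we prove that the worst-case number of iterations is at least of order $\kappa^2\log(1/\varepsilon)$. For the Perry–Shanno method this order is exact. For that method, under the nonmonotone rule of Yu and Pu, a curvature test restores convergence and the order $\kappa\log(1/\varepsilon)$.

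*MSC:* 65K05; 90C30; 90C53

*Keywords:* Unconstrained optimization; Nonmonotone line search; Memoryless quasi-Newton method; L-BFGS; Worst-case complexity

## 1. Introduction

We are concerned with the problem

$$\min f(x),\qquad x\in R^n, \tag{1}$$

where $f$ is smooth and convex. A line search method sets $x_{k+1}=x_k+\alpha_kd_k$. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The method of Perry [11] and Shanno [14] takes $d_{k+1}=-H(s_k,y_k)g_{k+1}$, where

$$H(s,y)=\frac{s^Ty}{\|y\|^2}I+2\frac{ss^T}{s^Ty}-\frac{sy^T+ys^T}{\|y\|^2}. \tag{2}$$

It is the L-BFGS method [8] with memory one.

The classical theory of these methods [8,12,14] uses the Wolfe conditions. For strictly convex $f$, however, $s_k^Ty_k>0$ holds for every step, so it is natural to drop the curvature condition and simply backtrack. Byrd and Nocedal [3] justified this for the full BFGS method on uniformly convex functions.

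Nonmonotone line searches originate with Grippo et al. [6]. Sun et al. [15] treated their Armijo, Goldstein and Wolfe versions together as instances of one F-rule. Liu and Jing [9] analyzed the Perry–Shanno method with a nonmonotone Wolfe search. Yu and Pu [18], following Ulbrich [17], introduced an F-rule with an averaged reference value, which needs no bound on $\|d_k\|/\|g_k\|$. They proved $g_k\to0$ for the Perry–Shanno method when $f$ is uniformly convex, and implemented the method with backtracking alone.

Two questions remain. Is uniform convexity needed? And does it matter which instance of the F-rule is used? We show that both answers are yes. Fix the memory and the line search parameters.

* L-BFGS with backtracking can converge to a nonstationary point of a $C^\infty$ function on $R^3$ with bounded level sets, whose Hessian is bounded and is positive definite except at that point (Theorem 3).
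* On strongly convex functions on $R^5$ with large condition number $\kappa$, it can need $\Omega(\kappa^2\log(1/\varepsilon))$ iterations to reduce $f-\min f$ by a factor $\varepsilon\le1/2$ (Theorem 4). The gradient method needs $O(\kappa\log(1/\varepsilon))$.
* For memory one the lower bound is sharp (Theorem 1). With memory one and the reference value of [18], a curvature test removes both effects (Theorem 2).

The earlier failures of BFGS-type and conjugate gradient methods with line searches that we know of use nonconvex functions [4,10,13] (see also [5]) or nonsmooth ones [1,2]. The strictly convex examples of Jarre and Toint [7] concern Newton's method. As in [4,7,10,13], we prescribe the iterates first and fit a function afterwards. What is new is the mechanism. Arbitrarily small changes of the gradient steer the direction, and they can be made compatible with convexity. The step lengths are controlled by walls that only the rejected trial points touch, so the update never learns of them.

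Section 2 states the algorithm and Section 3 proves the upper bounds. Section 4 develops the steering construction, which is applied in Sections 5 and 6. Section 7 contains concluding remarks.

## 2. The algorithm

**Assumption 1.** $f$ is convex, $\nabla f$ is $L$-Lipschitz on $R^n$, and $\{x\mid f(x)\le f_0\}$ is bounded.

**Assumption 2.** $f\in C^2$ and $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$. We put $\kappa=L/\mu$.

Let $M\ge1$ and $M_k=\min[k+1,M]$. We allow any reference values with

$$f_k\le R_k\le\max_{0\le r<M_k}f_{k-r}. \tag{3}$$

This covers the monotone rule, the rule of [6], and the rule of [18],

$$R_k=\max\Big[f_k,\sum_{r=0}^{M_k-1}\lambda_{kr}f_{k-r}\Big],\qquad \lambda_{kr}\ge\lambda>0,\quad\sum_r\lambda_{kr}=1. \tag{4}$$

**Algorithm model 1**

*Data:* $x_0$, integers $m,M\ge1$, constants $\gamma,\sigma\in(0,1)$. Set $d_0=-g_0$ and $k=0$.

*Step 1:* Stop if $g_k=0$. Otherwise let $\alpha_k$ be the largest $\alpha\in\{1,\sigma,\sigma^2,\dots\}$ with

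$$f(x_k+\alpha d_k)\le R_k+\gamma\alpha g_k^Td_k, \tag{5}$$

and set $x_{k+1}=x_k+\alpha_kd_k$.

*Step 2:* Starting from $H=(s_k^Ty_k/\|y_k\|^2)I$, apply

$$H\leftarrow V_j^THV_j+\frac{s_js_j^T}{s_j^Ty_j},\qquad V_j=I-\frac{y_js_j^T}{s_j^Ty_j},$$

for $j=\max[0,k-m+1],\dots,k$. Set $d_{k+1}=-Hg_{k+1}$, increase $k$ and return to Step 1.

For $m=1$ and (4), this is Algorithm model 2 of [18] without its safeguard, which resets $d_k$ when $|g_k^Td_k|/\|g_k\|^2$ is below a small constant. That ratio is at least 1 throughout our examples, so the safeguard would not affect them.

We write $\pi_k=-g_k^Ts_k$, and $\theta_k$ for the angle between $d_k$ and $-g_k$.

**Lemma 1.** *Let Assumption 1 hold, $m=1$ and $s_k^Ty_k>0$. Then*

$$\frac1{2L}I\preceq H(s_k,y_k)\preceq\frac{2\|s_k\|^2}{s_k^Ty_k}I,\qquad \cos\theta_{k+1}\ge\frac{s_k^Ty_k}{\|s_k\|\|y_k\|}.$$

*Under Assumption 2, $\cos^2\theta_{k+1}\ge1/\kappa$.*

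**Proof.** The inverse of (2) is

$$B=\frac{\|y\|^2}{s^Ty}\Big(I-\frac{ss^T}{\|s\|^2}+\frac{yy^T}{\|y\|^2}\Big). \tag{6}$$

If $\phi$ is the angle between $s$ and $y$, the extreme eigenvalues of the bracket are $1\pm\sin\phi$. The matrix bounds follow from $\|y\|^2\le Ls^Ty$ and $1-\sin\phi\ge\frac12\cos^2\phi$. The Kantorovich inequality gives $\cos\theta_{k+1}\ge\cos\phi$. Under Assumption 2 we also have $s^Ty\ge\mu\|s\|^2$, so $\cos^2\phi\ge1/\kappa$. □

**Lemma 2.** *Step 2 gives $d_{k+1}=-H(s_k,y_k)g_{k+1}$ if all the steps $s_j$ that it uses are parallel, or if $y_k$ is parallel to $g_{k+1}$.*

**Proof.** In the first case $V_k^Ts_j=0$ and $V_k^TV_j^T=V_k^T$, so the older pairs drop out. In the second case it suffices to note that both matrices map $y_k$ to $s_k$. □

## 3. Global convergence

Put $\Delta_k=f_k-\min f$ and $\Phi_k=\max_{0\le r<M_k}\Delta_{k-r}$. By (3) and (5), $\Phi_k$ is nonincreasing. Either $\alpha_k=1$, or $\alpha_k/\sigma$ violates (5). The Lipschitz condition therefore gives

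$$\pi_k\ge\min\big[-g_k^Td_k,\ 2\sigma(1-\gamma)L^{-1}\|g_k\|^2\cos^2\theta_k\big]. \tag{7}$$

**Theorem 1.** *Let Assumption 2 and (3) hold, and let $m=1$. Then*

$$\Delta_k\le(1+c\kappa^{-2})^{-(k-1)/M}\Delta_0,$$

*where $c>0$ depends only on $\gamma$ and $\sigma$.*

**Proof.** Let $k\ge1$. Lemma 1, (7) and $\|g_k\|^2\ge2\mu\Delta_k$ give $\Delta_k\le C\kappa^2\pi_k$, with $C=C(\gamma,\sigma)$. Lemma 1 and $\alpha_k\le1$ also give $\|s_k\|^2\le2\pi_k/\mu$. Hence

$$\Delta_{k+1}\le\Delta_k+\tfrac L2\|s_k\|^2\le(C+1)\kappa^2\pi_k .$$

Since $\Delta_{k+1}\le\Phi_k-\gamma\pi_k$, we obtain $(1+c\kappa^{-2})\Delta_{k+1}\le\Phi_k$. The claim follows by induction. □

Now fix $c_0\in(0,1)$ and consider the curvature test

$$s_k^Ty_k\ge c_0\pi_k . \tag{8}$$

The next proof telescopes a product in the spirit of [12,14].

**Theorem 2.** *Let $m=1$, use (4), and set $d_{k+1}=-g_{k+1}$ whenever (8) fails. Take $L\ge1$ and suppose that the algorithm does not stop. Under Assumption 1, $\Delta_k\to0$ and $g_k\to0$. Under Assumption 2,*

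$$\Delta_{K+M}\le \exp\big(-c\lambda K/(M\kappa)\big)\Delta_0,$$

*where $c>0$ depends only on $\gamma,\sigma,c_0$. The same holds for any line search that enforces both (5) and (8), that is, for the nonmonotone Wolfe search.*

**Proof.** Let $j\in\{k,k+1\}$ and $\Delta_j\le\Phi_k-E$ with $E\ge0$. Induction with (4) gives $\Delta_i\le\Phi_k-\lambda E$ for $j\le i\le j+M$. We may take $E=\Phi_k-\Delta_k$ or $E=\gamma\pi_k$. Thus

$$\Phi_{k+M}\le\Phi_k-\tfrac12\lambda\gamma E_k,\qquad E_k=\pi_k+\Phi_k-\Delta_k. \tag{9}$$

Put $r_k=\cos^2\theta_k/\cos^2\theta_{k+1}$. We claim that

$$E_k\ge c\,r_k\|g_k\|^2/L. \tag{10}$$

*Case 1:* (8) holds. Lemma 1 gives $\|y_k\|^2\ge c_0^2r_k\|g_k\|^2$. Convexity and the Lipschitz condition give $\|y_k\|^2/(2L)\le f_{k+1}-f_k+\pi_k\le E_k$.

*Case 2:* (8) fails. Then $r_k=\cos^2\theta_k$, and (10) follows from (7) and $-g_k^Td_k\ge\|g_k\|^2/(2L)$. This is the only place where backtracking is used.

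Since $\theta_0=0$, we have $\prod_{k<K}r_k\ge1$, and hence $\sum_{k<K}r_k\ge K$. By (9), $\sum E_k<\infty$. So (10) gives $\liminf\|g_k\|=0$, and Assumption 1 gives $\liminf\Delta_k=0$. As $\Phi_k-\Delta_k\to0$ and $\Phi_k$ is monotone, $\Delta_k\to0$. Therefore $g_k\to0$.

Under Assumption 2 we have $r_k\le\kappa$. Combining (10) with $E_k\ge\Phi_k-\Delta_k$ yields $E_k\ge c\,r_k\Phi_k/\kappa$. By (9),

$$(\Phi_{K+M}/\Phi_0)^M\le\prod_{k<K}\Phi_{k+M}/\Phi_k\le\exp(-c\lambda K/\kappa).\qquad□$$

## 4. Steering the iterates

From now on, $c$ and $C$ denote positive constants that depend only on $m,M,\gamma,\sigma$ and may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$.

**Lemma 3.** *Let $g^Ts<0$ and $\alpha>0$, and let $p$ be the component of a vector $s'$ orthogonal to $s$. Suppose that*

$$\|g\|^2\Lambda^2+g^T(2p+s')\Lambda+2\|p\|^2=0 \tag{11}$$

*has real roots, the larger root $\Lambda$ being positive. Put $v=-\Lambda g-p$ and*

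$$y=Y(s,s',g,\alpha):=\alpha\frac{-g^Ts}{\|v\|^2}\,v .$$

*Then $s^Ty>0$ and $s'=-\alpha H(s,y)g$. If $s'$ is parallel to $s$, then $y$ is parallel to $g$.*

**Proof.** We have $s^Tv=-\Lambda g^Ts>0$. Hence $s^Ty>0$ and $\|y\|^2/s^Ty=\alpha/\Lambda$. Equation (11) says that $v^Ts'=\|v\|^2$. So (6) gives $Bs'=(\alpha/\Lambda)(p+v)=-\alpha g$. The last assertion is the case $p=0$. □

Since $Y$ is proportional to $\alpha$, a very small change of the gradient produces the step $s'$, provided that the line search backtracks to a very small $\alpha$.

### 4.1. Zigzags

Put $\tau=(1-\sigma)/10$. Let $\{\ell_i\}$ and $\{\beta_i\}$ be nonincreasing sequences with

$$\ell_0=\tfrac1{10},\quad \ell_{i+1}\ge0.99\,\ell_i,\qquad \beta_0=3,\quad\beta_1=\tfrac14,\quad\beta_{i+1}\ge\beta_i/12 .$$

Define $q_i$ by $5\beta_iq_i^{23}=\beta_{i+1}$. Since $(5/6)^{23}<1/60$, we have $5/6<q_i<1$.

**Definition 1.** The *zigzag* is the following descending polygon with vertices $P_k=(U_k,Z_k)$. Step $k$ joins $P_k$ to $P_{k+1}$.

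* Step 0 is vertical, has length 1, and lies on $U=-\ell_0$.
* It is followed by *passes* $i=0,1,\dots$. Pass $i$ runs from $U=(-1)^{i+1}\ell_i$ to $U=(-1)^i\ell_{i+1}$ in $25m$ steps, whose horizontal lengths decrease geometrically with ratio $\tau$.
* Each pass consists of 25 straight *sides* of $m$ steps. Their absolute slopes are $\beta_i,\beta_i,\beta_iq_i,\beta_iq_i^2,\dots,\beta_iq_i^{23}$.

Thus the absolute slope is multiplied by 5 at each reversal, and is at most $1/20$ just before it. Step 0 counts as a side by itself.

Let $i(k)$, $b_k$, $D_k=Z_k-Z_{k+1}$ and $\bar P_k=(\bar U_k,\bar Z_k)$ be the pass, absolute slope, drop and midpoint of step $k$. By convention, $i(0)=0$ and $b_0=1$. Then

$$b_k\asymp\beta_{i(k)},\qquad D_k\asymp\beta_{i(k)}\ell_{i(k)}\asymp D_{k+1},\qquad b_j\le5b_k\quad(j\ge k). \tag{12}$$

Let $e$ be the upward unit vector.

**Lemma 4.** *For steps $k$ and $k+1$ of the zigzag and $g=e$, the larger root of (11) is simple and positive. Moreover $Y=-\alpha\chi_kn_k$, where $\chi_k\asymp1$, $n_k=(n_k^u,1)$ and $|n_k^u|\le3b_k$. For all $j$,*

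$$\frac{n_k^T(P_j-\bar P_k)}{Z_j-\bar Z_k}\ge\frac15,\qquad b_k(\ell_{i(j)}+\ell_{i(k)})\le C|Z_j-\bar Z_k|. \tag{13}$$

**Proof.** Let $h'$ be the horizontal length of step $k+1$. For $k=0$ the roots are $h'$ and $2h'$, and $n_0=(\frac12,1)$. Then (13) follows from $|Z_j-\bar Z_0|\ge\frac12$ and $|U_j-\bar U_0|\le\frac15$.

Let $k\ge1$, $b=b_k$ and $i=i(k)$. By symmetry, assume that step $k$ is $h(1,-b)$ with $h>0$. The next step is $h'(\pm1,-qb)$. Put $\zeta=1/(1+b^2)$, $E=\pm1-q$ and $\Lambda=h'bX$. Then $p=h'bE\zeta(b,1)$, and we obtain

$$X^2+(2E\zeta-q)X+2E^2\zeta=0,\qquad n_k=(\vartheta b,1),\qquad \vartheta=\frac{E\zeta}{X+E\zeta}. \tag{14}$$

Within a pass, $5/6\le q\le1$ and $E=1-q\le q/5$. The discriminant is positive, and the quadratic is nonpositive at $X=2E$. So the larger root is at least $\max[2E,1/4]$, and $0\le\vartheta\le1/3$.

At a reversal, $q=5$, $E=-6$ and $\zeta\ge400/401$. At $X=8.5$ the quadratic equals $29.75-30\zeta<0$. So the larger root exceeds $8.5$, and $-2.4<\vartheta<0$.

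In both cases $\chi_k\asymp1$ by (12).

Now put $(U,Z)=P_j-\bar P_k$. The first quotient in (13) is $1+\vartheta bU/Z$. For every $i'$, the first step of pass $i'+1$ has horizontal length at least $1.7\ell_{i'}$.

*Case 1:* $j\le k+1$ and $i(j)\ge i$. Then $U/Z<0$ and $|Z|\ge b|U|$, so the quotient is at least $2/3$.

*Case 2:* $i'=i(j)<i$. Then $|U|\le2\ell_{i'}$. The path from $P_j$ to $\bar P_k$ contains half of the first step of pass $i'+1$, so

$$Z\ge0.85\,\beta_i\ell_{i'}\ge0.425\,b|U|.$$

At a reversal it contains the whole of that step and $\beta_i\ge5b$, so $Z\ge4b|U|$. In both situations the quotient is at least $1/5$.

*Case 3:* $j\ge k+2$. At a reversal, $|Z|\ge8.5\,b\ell_i\ge4b|U|$. Otherwise, either $U\le0$ and the quotient is at least 1, or $0<U\le(\frac12+\frac19)h$ and $|Z|\ge bh/2$. Again the quotient is at least $1/5$.

The second inequality in (13) follows from the displayed bound in Case 2, and from $|Z|\ge D_k/2$ in the other cases. □

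So the line through $\bar P_k$ with normal $n_k$ separates all earlier vertices from all later ones. This is what makes steering compatible with convexity.

### 4.2. Perturbed zigzags

Let $n=3$ or $5$. Write $x=(u,\xi)\in R\times R^{n-1}$, let $z$ be the first coordinate of $\xi$, and let $e$ be the unit vector of the $z$-axis. For $g=(g^u,g^\xi)$ put

$$\|g\|_k=|g^u|/b_k+\|g^\xi\| .$$

Then $|g^Ts|\le\|g\|_k(b_k|s^u|+\|s^\xi\|)$, and $\|g\|_k\le5\|g\|_j$ for $j\ge k$.

**Definition 2.** A sequence $\{x_k\}$ is an *$\eta$-copy* of the zigzag if the steps of each side are parallel and

$$|u_k-U_k|\le\eta\ell_{i(k)},\qquad\|s_k^\xi+D_ke\|\le\eta D_k .$$

We write $\bar x_k=(x_k+x_{k+1})/2$.

**Lemma 5.** *There is $\eta>0$, depending only on $m$ and $\sigma$, with the following properties. Let $\{x_k\}$ be an $\eta$-copy, let $\alpha,G>0$, and let $\|g/G-e\|_k\le\eta$.*

(a) *The vector $y=Y(s_k,s_{k+1},g,\alpha)$ is defined and is continuous in its arguments, and*

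$$\|y\|_k\le C\alpha G,\qquad -g^Ts_k\asymp GD_k,\qquad 0<s_k^Ty\le C\alpha GD_k .$$

(b) *If $\|\hat y-y\|_k\le\eta\alpha G$, then $\hat y^T(x_j-\bar x_k)$ is negative for $j\le k$ and positive for $j>k$. Its modulus is at least $c\alpha G|Z_j-\bar Z_k|$.*

(c) *For $k\ge1$ and $i=i(k)$, we have $|u_k+s_k^u/\sigma|\ge\ell_{i+1}+c\ell_i$.*

**Proof.** Let $k\ge1$, $b=b_k$ and $h=|U_{k+1}-U_k|$. Write

$$s_k=h(S,b\Sigma),\qquad s_{k+1}=h(S',b\Sigma'),\qquad g=G(b\Gamma_0,\Gamma_1).$$

The scaled data $S,\Sigma,S',\Sigma',\Gamma_0,\Gamma_1$ are within $C\eta$ of their values for the zigzag with $g=e$. We have

$$p=hb\,(-b\Sigma^Tp_1/S,\ p_1),\qquad p_1=\Sigma'-\frac{SS'+b^2\Sigma^T\Sigma'}{S^2+b^2\|\Sigma\|^2}\,\Sigma .$$

Substitute $\Lambda=hbX/G$ in (11) and divide by $h^2b^2$. The coefficients become continuous functions of $b$ and the scaled data, including at $b=0$.

The unperturbed data lie in a compact set, given by $c\le|S'|\le C$ together with either $0\le b\le3$ and $5/6\le q\le1$, or $0\le b\le1/20$ at a reversal. By the discussion of (14), the larger root is simple and positive on this set and $v/(hb)\ne0$. Hence near this set $y=\alpha G(bY_0,Y_1)$, with $Y_0,Y_1$ uniformly continuous. Therefore

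$$\|y/(\alpha G)+\chi_kn_k\|_k\to0\quad\text{as }\eta\to0,$$

uniformly in $k$ and in the zigzag. For $k=0$ the same follows from plain continuity. Since $b_k|s_k^u|+\|s_k^\xi\|\le CD_k$, this proves (a).

Put $Z=Z_j-\bar Z_k$. The $\xi$-part of $x_j-\bar x_k$ differs from $Ze$ by at most $\eta|Z|$. By (13), its $u$-part is at most $C|Z|/b_k$ in modulus, and differs from $U_j-\bar U_k$ by at most $C\eta|Z|/b_k$. So (b) follows from the first inequality in (13) when $\eta$ is small.

Finally, dividing a step of the zigzag by $\sigma$ adds at least $(1-\sigma)h$ to its horizontal length. The rest of its pass has horizontal length at most $(1-\sigma)h/9$. As $h\asymp\ell_i$, (c) holds for small $\eta$. □

We fix this $\eta$. The next lemma turns prescribed data into a run of the algorithm.

**Lemma 6.** *Let $\{x_k\}$ be an $\eta$-copy, or an initial part of one. Let vectors $g_k$ be given with $s_0=-g_0$, and put $y_k=g_{k+1}-g_k$. Suppose that:*

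(i) *$s_{k+1}=-\alpha_{k+1}H(s_k,y_k)g_{k+1}$ with $\alpha_{k+1}\in\{1,\sigma,\sigma^2,\dots\}$, and $y_k$ is parallel to $g_{k+1}$ unless step $k$ ends a side;*

(ii) *$0<s_k^Ty_k\le(1-\gamma)\pi_k$;*

(iii) *$f=F+F_w$, where both terms are convex and $C^1$, $\nabla F(x_k)=g_k$, $F_w\ge0$ and $F_w(x_k)=0$;*

(iv) *$F_w(x_k+s_k/\sigma)\ge\sigma^{-1}\sum_{r=0}^{M_k-1}\pi_{k-r}$ for $k\ge1$.*

*Then Algorithm model 1, applied to $f$ from $x_0$ with any rule (3), generates $\{x_k\}$.*

**Proof.** By (iii), $\nabla f(x_k)=g_k$. Suppose that $x_0,\dots,x_k$ have been generated. By (i) and Lemma 2, $d_k=s_k/\alpha_k$, where $\alpha_0=1$. The step $\alpha_k$ satisfies (5), because

$$f_{k+1}-f_k\le g_{k+1}^Ts_k\le-\gamma\pi_k .$$

Let $k\ge1$. Convexity gives $f_j-f_{j+1}\le\pi_j$ and $F(x_k+s_k/\sigma)\ge f_k-\pi_k/\sigma$. So (iv) implies $f(x_k+s_k/\sigma)\ge R_k$, and $\alpha_k/\sigma$ violates (5). The solutions of (5) form an interval containing 0, so all larger trial steps fail too. □

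## 5. Convergence to a nonstationary point

**Theorem 3.** *For any $m,M\ge1$ and $\gamma,\sigma\in(0,1)$ there are $x_0\in R^3$ and a strictly convex $f\in C^\infty(R^3)$ satisfying Assumption 1, with $\nabla^2f(x)\succ0$ for $x\ne0$, such that Algorithm model 1 with any rule (3) gives*

$$x_k\to0,\qquad\|\nabla f(0)\|=1 .$$

*Moreover, $-g_k^Td_k\ge\|g_k\|^2$ for every $k$.*

**Proof.** We first choose a small $V>0$ and then a large integer $N$. Put $\varepsilon_k=\sigma^{N+k^2}$.

*Step 1: the path.* Use the zigzag with

$$\beta_i=\frac1{4i(1+\log i)}\quad(i\ge1),\qquad\ell_{i+1}=(1-V\beta_i)\ell_i\quad(i\ge0).$$

Then $\ell_i\to0$, and $\ell_i\ge c(1+\log i)^{-1/2}$ for $i\ge1$. Also $\sum\beta_i\ell_i=\ell_0/V$, so the total drop is finite and we may normalize $Z_k\to0$.

For $k\ge1$ let $x_k=(U_k,Z_k,t_k)$, where $t$ equals $\ell_i$ at the start of pass $i$ and is affine in $Z$ along each pass. Then $|t_{k+1}-t_k|\le VD_k$ and $x_k\to0$. For every $x_0$ in the closed ball $\mathcal B$ with center $x_1+e$ and radius $\eta/10$, we have an $\eta$-copy.

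*Step 2: the gradients.* Start from $g_K=e$ and define, for $k=K-1,\dots,1$,

$$g_k=g_{k+1}-Y(s_k,s_{k+1},g_{k+1},\varepsilon_k). \tag{15}$$

By Lemma 5(a) and induction,

$$\|g_{k+1}-e\|_k\le C\sum_{j>k}\varepsilon_j\le\eta,$$

so the recursion is defined. Let $K\to\infty$ along a diagonal subsequence. We obtain vectors $g_k$ that satisfy (15) for all $k\ge1$ and obey the same bounds. In particular $g_k\to e$.

The map $x_0\mapsto x_1+g_1-Y(x_1-x_0,s_1,g_1,\varepsilon_0)$ sends $\mathcal B$ continuously into itself. Take a fixed point, by Brouwer's theorem, and define $g_0$ by (15). Then $s_0=-g_0$ and $\|x_0-x_1-e\|\le C\varepsilon_0$.

Lemmas 3 and 5(a) give (i) and (ii) of Lemma 6, with $\alpha_{k+1}=\varepsilon_k$ and $\pi_k\asymp D_k$.

*Step 3: the convex function.* Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Put

$$\psi(x)=\sum_{j\ge1}a_j\int_0^{\|x\|^2}\chi(jr)\,dr,\qquad a_j>0 .$$

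Each term vanishes near all but finitely many $x_k$. So we may take the $a_j$ small enough that $\psi\in C^\infty$ and

$$\|\nabla\psi(x_{k+1})-\nabla\psi(x_k)\|_k\le\eta\varepsilon_k\quad\text{for all }k.$$

The Hessian of $\psi$ is bounded, is positive definite for $x\ne0$, and is constant for $\|x\|^2\ge2$. Also $\nabla\psi(0)=0$.

Put $\hat y_k=y_k-\nabla\psi(x_{k+1})+\nabla\psi(x_k)$. Let $S$ be smooth and convex, with $S(r)=\max[r,0]$ for $|r|\ge1$. Define

$$\varphi_k(x)=\delta_k\,S\big(-\hat y_k^T(x-\bar x_k)/\delta_k\big),\qquad\delta_k=c\,\varepsilon_kD_k .$$

For small $c$, Lemma 5(b) shows that $\nabla\varphi_k(x_j)=-\hat y_k$ for $j\le k$, and $\nabla\varphi_k(x_j)=0$ for $j>k$.

The derivatives of $\varphi_k$ of order $r\ge1$ are bounded by $C_r\varepsilon_kD_k^{1-r}$. These bounds are summable, because $D_k$ decreases at most geometrically. Therefore

$$F=z+\psi+\sum_k\varphi_k$$

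is $C^\infty$, convex and coercive, and has a bounded Hessian. Moreover

$$\nabla F(x_j)=e+\nabla\psi(x_j)-\sum_{k\ge j}\hat y_k=e-\sum_{k\ge j}y_k=g_j .$$

*Step 4: the walls.* Let $W$ be the $C^\infty$ function that vanishes for $r\le0$ and has $W''(r)=\exp(-1/r)$ for $r>0$. Put $\Omega=(1+4V)t$ and

$$F_w=\Gamma\,[\,W(u-\Omega)+W(-u-\Omega)\,]. \tag{16}$$

On pass $i$ we have $|u|\le\ell_i$ and $(1-3V)\ell_i\le t\le\ell_i$. Hence $F_w(x_k)=0$ for $k\ge1$, and also for $k=0$ if $N$ is large. By Lemma 5(c), for small $V$,

$$F_w(x_k+s_k/\sigma)\ge\Gamma W(c\ell_{i(k)}).$$

By (12), the right side of (iv) is at most $C\beta_{i(k)}$. Since $W(r)\ge\frac18r^2\exp(-2/r)$, we have, for $i\ge1$,

$$W(c\ell_i)\ge c\exp\big(-C\sqrt{1+\log i}\big)\ge c\beta_i .$$

Thus (iv) holds for a large constant $\Gamma$.

Lemma 6 now applies to $f=F+F_w$, and $\nabla f(0)=\lim g_k=e$. Finally, for $k\ge1$ and large $N$,

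$$-g_k^Td_k=\pi_k/\varepsilon_{k-1}\ge cD_k/\varepsilon_{k-1}\ge\|g_k\|^2 .\qquad□$$

## 6. The lower complexity bound

We need a smooth version of the interpolation theorem of Taylor et al. [16].

**Lemma 7.** *Let finitely many points $x_k$ and affine functions $A_k$ satisfy*

$$A_k(x_k)-A_l(x_k)>\frac{\|\nabla A_k-\nabla A_l\|^2}{2L}\quad\text{whenever }A_l\ne A_k. \tag{17}$$

*Then there is $F\in C^\infty$ with $0\preceq\nabla^2F\preceq LI$ and $\nabla F(x_k)=\nabla A_k$.*

**Proof.** Let $P=\max_l\big(A_l+\|\nabla A_l\|^2/(2L)\big)$. By (17), only the piece belonging to $A_k$ is active near $x_k-\nabla A_k/L$. Hence the Moreau envelope

$$\min_p\big[P(p)+\tfrac L2\|x-p\|^2\big]$$

equals $A_k$ near $x_k$. It is convex and has an $L$-Lipschitz gradient. Convolve it with a mollifier of small support. □

**Theorem 4.** *For any $m,M\ge1$ and $\gamma,\sigma\in(0,1)$ there are constants $C$ and $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ and every $K$ there are $L\ge1$, $x_0\in R^5$ and $f\in C^\infty(R^5)$ with $(L/\kappa)I\preceq\nabla^2f\preceq LI$, such that Algorithm model 1 with any rule (3) gives*

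$$\Delta_k\ge\tfrac34(1-C\kappa^{-2})^k\Delta_0>0,\qquad -g_k^Td_k\ge\|g_k\|^2\qquad(0\le k\le K).$$

Strong convexity creates one new difficulty. Each steering vector must now have relative size at least of order $1/\kappa$, and each one shortens the gradient. So the construction of Section 5 would last only $O(\kappa)$ steps. We restore the gradient once per pass, and use a slow rotation in two more coordinates to make this compatible with convexity.

**Proof.** We choose small positive numbers $V$, $a$ and $\delta$, in this order. Constants $c_V,C_V$ may also depend on $V$. The symbol $o(1)$ denotes quantities that tend to zero uniformly as $a,\delta\to0$ with $V$ fixed. No constant depends on $K$.

*Step 1: the path.* For a large integer $I$, let

$$\ell_{i+1}=(1-V\beta_i)\ell_i\quad(0\le i<I),\qquad\beta_i=\ell_i/(4\ell_1)\quad(1\le i\le I).$$

Put $\beta=\beta_I$, $\delta=\beta^2$ and $\rho=1-\delta^2$. Since $1/\beta_{i+1}\ge1/\beta_i+V$, we have $I\le1/(V\beta)$. In particular, $\delta$ is small when $I$ is large. Continue with

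$$\beta_{I+j}=\beta,\qquad\ell_{I+j}=\rho^j\ell_I\qquad(j\ge0).$$

We call the part before pass $I$ the *initial phase*, and the rest the *main phase*. The passes of the main phase are similar to one another. Normalize $Z_k\to0$. Then pass $I+j$ starts at height $z^\dagger\rho^j$, where $z^\dagger\asymp1/\delta$.

Let $k_j$ be the last step of the first side of pass $I+j$. We call it a *transfer step*. Define $\nu\asymp\delta$ by $\nu\bar Z_{k_j}=\rho^{j+1/2}$. *Block* 0 consists of the indices $k\le k_0$, and block $j\ge1$ of the indices $k_{j-1}<k\le k_j$. We use the blocks $j\le J$, where $J\ge K+\delta^{-2}+2$.

Write $x=(u,z,t,w)$ with $w\in R^2$, and put

$$w(r)=V\rho^r(\cos\delta r,\ \sin\delta r).$$

For $k\ge1$ we lift $P_k$ provisionally as follows.

* In the main phase, $t=0$. At each endpoint of a side, $w=w(r)$, where $\nu Z=\rho^r$. Along each side $w$ is affine.
* Let $x^\dagger$ be the first point of the main phase. In the initial phase, $w$ keeps its value at $x^\dagger$. The coordinate $t$ equals $\ell_i-\ell_I$ at the start of pass $i$, and is affine in $Z$ along each pass.

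With $x_0=x_1+e$ this is a $CV$-copy.

Put $\hat x_j=(0,\rho^j/\nu,0,w(j))$. Each step of the main phase increases $r$ by at least $c$, and the midpoint of step $k_j$ has $r=j+\frac12$. Hence the main-phase points of block $j$ satisfy

$$\|w_k-w(j)\|\le(\tfrac12-c)V\delta\rho^j,\qquad|z_k-\rho^j/\nu|\le C\delta\rho^j. \tag{18}$$

*Step 2: the gradients.* Let $\alpha$ be the power of $\sigma$ in $(\sigma a\delta,a\delta]$, and let $\mu=a^2\delta$. Put $V'=V\nu/\delta\asymp V$. Choose $\omega\in(\sigma,1]$ so that

$$\alpha'=\tfrac12\tau\delta\omega VV'$$

is a power of $\sigma$. Let $Q(x)=\frac12(\nu z^2+\omega\|w\|^2)$, and prescribe

$$g_{k_0}=\nabla Q(\hat x_0)+\sqrt a\,\delta e+\mu x_{k_0},\qquad g_{k_j}=\nabla Q(\hat x_j)+\mu x_{k_j}\quad(j\ge1).$$

Inside each block, define backwards

$$y_k=Y(s_k,s_{k+1},g_{k+1},\alpha),\qquad g_k=g_{k+1}-y_k,\qquad\hat y_k=y_k-\mu s_k. \tag{19}$$

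Lemma 5 applies inductively with $G=\rho^j$. Indeed, the prescribed gradients satisfy $\|g/G-e\|_k\le C(V+\sqrt a)$. The accumulated change is at most $C\alpha G$ in a block $j\ge1$, and at most $C\alpha I\le C_Va\beta$ in block 0. Also $\|\mu s_k\|_k\le C\mu G\le\eta\alpha G$, so Lemma 5(b) applies to $\hat y_k$.

In block 0 we choose $x_0$ by Brouwer's theorem as in Section 5, so that $s_0=-g_0$. It remains to obtain condition (i) of Lemma 6 at the transfer steps.

Fix $k=k_j$ with $j<J$. After rescaling and reflecting, assume that $\rho^j=1$ and that the step goes to the right. Consider a trial gradient

$$g=\nabla Q(\hat x_{j+1})+\mu x_{k+1}+h,\qquad\|h\|_k\le C_1\alpha ,$$

and put $y=g-g_k$ and $D=D_k\asymp\delta$. Let $e_r$ and $e_\perp$ be the radial and tangential unit vectors at $w(j)$, and let $\bar g=e+\omega Ve_r$. In the coordinates $(u,\xi)$,

$$s_k=D\big(1/\beta,\ -e+V'e_\perp+o(1)\big),$$

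$$g=\big(o(\beta),\ \bar g+o(1)\big),\qquad y=\delta\big(o(\beta),\ \omega Ve_\perp+o(1)\big).$$

Hence $y^Tg=o(\delta)$ and, up to factors $1+o(1)$,

$$s_k^Tg=-D,\qquad s_k^Ty=D\delta\omega VV',\qquad\|y\|^2=(\delta\omega V)^2 .$$

Substitution in (2) gives

$$s':=-\alpha'H(s_k,y)g=\tau D\Big(\frac{1+o(1)}\beta,\ -e+\frac{V'}2e_\perp-\frac{V'^2}2\bar g+o(1)\Big). \tag{20}$$

The provisional next step is $\tau D(1/\beta,\,-e+V'e_\perp+o(1))$, because the first two sides of a pass have the same slope.

Replace the second side of the pass by the steps $s',\tau s',\dots,\tau^{m-1}s'$. Replace the third side by the segment from the new endpoint to its own old endpoint, divided in the old proportions. By (20), the path is still a $CV$-copy.

The bounds (18) also persist, with a smaller $c$. On the second side, each new $w$ is within $(CV^3+o(1))\delta$ of the midpoint between its old value and $w_{k+1}$. On the third side the points are convex combinations of the endpoints.

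Now run (19) through block $j+1$. It returns

$$g_{k+1}=\nabla Q(\hat x_{j+1})+\mu x_{k+1}+h',\qquad h'=-\sum_{k_j<i<k_{j+1}}\hat y_i .$$

Here $\|h'\|_k\le C\alpha$, with $C$ independent of $C_1$. Take $C_1=C$. The map $h\mapsto h'$ is continuous, so it has a fixed point, which we use. These changes do not move any transfer step, so the blocks can be treated independently.

Conditions (i) and (ii) of Lemma 6 now hold, with $\alpha_{k+1}\in\{\alpha,\alpha'\}$. In block $j$ we have

$$\pi_k\asymp\rho^jD_k\ge c\delta\rho^{2j}.$$

Since $\alpha\le a\delta$ and $\alpha'\le CV^2\delta$, we also obtain $-g_k^Td_k\ge\|g_k\|^2$.

*Step 3: the convex function.* Let $T_j$ be the affine function tangent to $Q$ at $\hat x_j$. Define

$$A_k=T_0+\sqrt a\,\delta\,(z-1/\nu)\quad\text{in block }0,$$

$$A_k=T_j-\sum_{k\le i<k_j}\hat y_i^T(x-\bar x_i)\quad\text{in block }j\ge1,$$

$$A'_k=-\sum_{k\le i<k_0}\hat y_i^T(x-\bar x_i)\quad\text{for all }k.$$

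Then $\nabla A_k+\nabla A'_k+\mu x_k=g_k$. We verify (17) for both families, with $L=C_V$.

Suppose that $A'_k$ and $A'_l$ differ by $r\ge1$ terms. By Lemma 5(b), every term contributes positively to $A_k'(x_k)-A_l'(x_k)$. All drops in block 0 are at least $c\delta$, so the total is at least $c\alpha\delta r^2$. The gradients differ by at most $C\alpha r$. This proves (17) for $\{A'_k\}$. The same argument, rescaled, covers $A_k$ and $A_l$ when $k$ and $l$ lie in one block $j\ge1$.

Now let $k$ and $l$ lie in different blocks $j$ and $j'$.

*Case 1: $x_k$ is in the main phase.* Put

$$G=\max[\rho^j,\rho^{j'}],\qquad\|x\|_Q=\sqrt{2Q(x)},\qquad N=\|\hat x_j-\hat x_{j'}\|_Q .$$

We claim that

$$N\ge\sqrt\omega\,VG\sin\delta,\qquad N^2\ge c_V\,\delta G\,\big(\|\hat x_j-\hat x_{j'}\|+\delta G\big). \tag{21}$$

Let $r=|j-j'|$. If $r\delta\le1$, the $w$-components are at distance at least $VG\sin(r\delta)$, while $\|\hat x_j-\hat x_{j'}\|\le Cr\delta G$. If $r\delta>1$, the $z$-components differ by some $d\ge cG$. Then $\|\hat x_j-\hat x_{j'}\|\le Cd$ and $N^2\ge\nu d^2\ge c\delta Gd$. In both cases (21) follows.

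By (18) and (21), $\|x_k-\hat x_j\|_Q\le(\frac12-c)N$. Here the $z$-component contributes only $O(\delta^{3/2}G)$. Therefore

$$T_j(x_k)-T_{j'}(x_k)\ge\tfrac12N^2-N\|x_k-\hat x_j\|_Q\ge cN^2 .$$

On the two blocks, the main-phase points have $|u|\le C\beta G$, and $\|\hat y_i\|_i\le Ca\delta G$. Hence

$$|(A_k-T_j)(x_k)|+|(A_l-T_{j'})(x_k)|\le C\sqrt a\,\delta G\big(\|\hat x_j-\hat x_{j'}\|+\delta G\big)\le C_V\sqrt a\,N^2 .$$

Finally, $\|\nabla A_k-\nabla A_l\|\le N+C\sqrt a\,\delta G\le C_VN$. So (17) holds for small $a$.

*Case 2: $x_k$ is in the initial phase.* Then $A_k=A_0$, and Case 1 gives (17) at $x^\dagger$. Put $v=\nabla A_0-\nabla A_l$. It suffices to show that $v^T(x_k-x^\dagger)\ge0$. We have

$$v^z\ge(\sqrt a-Ca)\delta,\qquad|v^t|\le Ca\delta,\qquad|v^u|\le Ca\delta\beta .$$

Let $k\ge1$ and $d=z_k-z^\dagger$. The $w$-coordinates of $x_k$ and $x^\dagger$ agree, and $|t_k|\le Vd$. Also $\beta|u_k-u^\dagger|\le5d$, because all slopes are at least $\beta/5$. The desired inequality follows.

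For $k=0$ we have $x_0-x_1=g_0=\nabla A_0+\mu z_0e+h$, where $\|h\|\le C_Va\beta$. Moreover $\|\nabla A_0\|^2-\|\nabla A_l\|^2\ge\sqrt a\,\delta$. Thus

$$v^Tg_0\ge\tfrac12\|v\|^2+\tfrac12\sqrt a\,\delta-\|v\|\|h\|\ge\tfrac12\big(\sqrt a\,\delta-\|h\|^2\big)\ge0 ,$$

and the inequality for $k=0$ follows from that for $k=1$.

Apply Lemma 7 to the two families, and add the resulting functions and $\frac\mu2\|x\|^2$. This gives $F\in C^\infty$ with $\nabla F(x_k)=g_k$ and $\mu I\preceq\nabla^2F\preceq C_VI$.

*Step 4: the walls.* Use (16) with

$$\Omega=(1+4V)(t+\ell_Iz/z^\dagger).$$

This time let $W$ be smooth and zero for $r\le0$, with $0\le W''\le1$ and $W(r)\ge r^2/4$ for $r\ge r_0$. Such a function exists for every $r_0>0$.

On pass $i$ we have $|u|\le\ell_i$ and

$$(1-3V)\ell_i\le t+\ell_Iz/z^\dagger\le(1+C_V\delta)\ell_i .$$

So $F_w(x_k)=0$ for $k\ge1$. The same is true at $x_0$, which lies higher than $x_1$ and whose $u$- and $t$-coordinates are within $C_Va\beta$ of those of $x_1$.

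Only finitely many passes are used. Hence, for small $r_0$, Lemma 5(c) gives

$$F_w(x_k+s_k/\sigma)\ge c\Gamma\ell_{i(k)}^2 .$$

In both phases $\pi_k\asymp\ell_{i(k)}^2$, so (iv) holds with $\Gamma=C$. By Lemma 6, the algorithm generates $x_0,\dots,x_{k_J}$ on $f=F+F_w$. We have $a^2\delta I\preceq\nabla^2f\preceq LI$, where $L\ge1$ is independent of $\delta$ and $K$.

*Step 5: the rate.* Now $V$ and $a$ are fixed, and we absorb them in the constants. A main-phase step in block $j$ decreases $f$ by an amount $\asymp\delta\rho^{2j}$. If $j\le K$, at least $\delta^{-2}$ further blocks follow, so $\Delta_k\ge c\rho^{2j}/\delta$. Therefore

$$\Delta_{k+1}\ge(1-C\delta^2)\Delta_k .$$

The whole initial phase decreases $f$ by at most $C$, which is less than $\Delta_0/4$ for small $\delta$.

Given a large $\kappa$, take the largest $I$ with $L/(a^2\delta)\le\kappa$. Consecutive values of $\delta$ differ by a factor less than 2, so $\delta\le C/\kappa$. The theorem follows. □

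**Corollary 1.** *Fix $M,\gamma,\sigma$ and a rule (3). For $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/2$, the worst-case number of iterations that the Perry–Shanno method with backtracking needs to reach $\Delta_k\le\varepsilon\Delta_0$, over all starting points and all functions satisfying Assumption 2, is $\Theta(\kappa^2\log(1/\varepsilon))$. This order is attained in dimension five.*

**Proof.** Combine Theorems 1 and 4. □

## 7. Conclusions

The uniform convexity assumed in [18, Theorem 2] cannot be weakened to strict convexity, even for $C^\infty$ functions whose Hessian is singular at only one point. With uniform convexity, the exact worst-case order of the backtracking Perry–Shanno method is $\kappa^2\log(1/\varepsilon)$. Neither a longer fixed memory nor a longer fixed reference window removes the failure or the lower bound. For memory one and rule (4), the test (8) removes both at no cost in evaluations. The Armijo and Wolfe instances of the F-rule are thus different in both convergence and complexity.

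The examples are worst cases. Each concerns one starting point, and our constants are large and grow exponentially with $m$. For $m\ge2$ we have proved only the lower bound, and we have not determined the exact exponent of $\kappa$.
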